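# How Much Memory Does Sample-Optimal Reinforcement Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy for a Markov decision process (MDP) with $S$ states and $A$ actions fits in $\widetilde O(S)$ bits. Yet the standard algorithms that learn one from the minimax number of samples hold at least $SA$ numbers. *How much of this memory is necessary?* We answer this question for discounted MDPs with a generative model and effective horizon $H=1/(1-\gamma)$. We give an algorithm that finds an $\varepsilon$-optimal policy with $\widetilde O(S)$ bits of memory, using $\widetilde O(SA(H^3/\varepsilon^2+H^2))$ samples and time. This is the minimax rate for every $\varepsilon\le\sqrt H$. The best published bound at this memory was $\widetilde O(SAH^5/\varepsilon^2)$. The algorithm keeps short lists of actions, selected at several accuracies, and rebuilds the coarse lists often and the accurate lists rarely. We also prove that a learner with $B\ll S$ bits needs $\Omega((S/B)\cdot SAH^3/\varepsilon^2)$ samples, even if it may print its policy without storing it. The memory required by the minimax rate is therefore $\widetilde\Theta(S)$.

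## 1 Introduction

In reinforcement learning (RL), an agent learns to control a system from observed transitions. The number of transitions it needs is well understood when they come from a simulator. For a discounted MDP with $S$ states, $A$ actions and effective horizon $H$, learning an $\varepsilon$-optimal policy takes $\widetilde\Theta(SAH^3/\varepsilon^2)$ samples.

Storage is a second obstacle. Model-based methods keep an empirical transition kernel, and model-free methods keep a table of $SA$ action values. Both can be far larger than the answer, which is one action per state. Sampled value iteration stores only $O(S)$ numbers, but it evaluates every action again in each of its roughly $H$ sweeps. Zeng et al. (2020) bound its cost by $\widetilde O(SAH^5/\varepsilon^2)$ samples. They point out that the better rates come from variance reduction, which stores a reference estimate for every state-action pair. So the two resources appear to be in conflict, and we ask:

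> *Can a learner reach the minimax sample complexity with about as much memory as its policy occupies?*

We show that it can, for every $\varepsilon\le\sqrt H$ and every number of actions. Our algorithm runs value iteration on $\widetilde O(S)$ state-action pairs at a time and forgets all the others. A forgotten action may violate its Bellman inequality, but it is enough for the inequality to hold *on average over time*. Large violations are cheap to detect, so we look for them often. Once these are under control, small violations accumulate slowly, so we can look for them rarely. A recursion over accuracies balances the two costs.

We pair the algorithm with a lower bound. Counting the bits of a policy does not settle the matter, because a learner could print each action and then forget it. We show that this freedom does not help: reducing the memory below $S$ by some factor raises the sample complexity by at least the same factor, up to a constant.

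### 1.1 Related Work

The minimax rate goes back to Azar et al. (2013). A lower bound for learning policies under adaptive sampling is given by Feng et al. (2019). Model-based methods attain the rate (Agarwal et al., 2020; Li et al., 2024), and Zurek and Chen (2026) determine it up to constants for oblivious sampling. The table lists the closest results that store no model. Logarithmic factors are omitted.

| Reference | Samples | Memory | Minimax for |
|---|---|---|---|
| Sidford et al. (2018) | $SA(H^3/\varepsilon^2+H^3)$ | $SA$ | $\varepsilon\le1$ |
| Jin et al. (2024) | $SA(H^3/\varepsilon^2+H^2)$ | $SA$ | $\varepsilon\le\sqrt H$ |
| Chen et al. (2026) | $SAH^3/\varepsilon^2$ | $SA$ | $\varepsilon<H$ |
| Zeng et al. (2020) | $SAH^5/\varepsilon^2$ | $S$ | none |
| Theorem 1 | $SA(H^3/\varepsilon^2+H^2)$ | $S$ | $\varepsilon\le\sqrt H$ |

For bandits, Assadi and Wang (2020) obtain the optimal sample complexity while storing a single arm. An arm keeps its value, however, whereas the ranking of actions in an MDP changes as the values of other states are learned.

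We use several ideas from the RL papers above. The total variance bound is due to Azar et al. (2013). Error halving with monotone, pessimistic iterates is from Sidford et al. (2018). Jin et al. (2024) slow the iterates in order to estimate their increments cheaply, and Chen et al. (2026) organize such estimates in dyadic blocks.

Our lists come from the reweighting method of Clarkson (1995) for linear programs. Assadi et al. (2019) run it in small space with implicit weights. Assadi (2024) shows that few rounds suffice for approximate matching, and Objois and Vladu (2025) develop this type of sparsification for linear programs. A single level of our recursion is an argument of this kind. Stacking learners to shrink the range of their losses appears in Peng and Zhang (2023), for prediction with experts. What we add is a nesting in which each level reads noisy constraints at its own accuracy, while all levels share one run of value iteration.

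Our lower bound combines the segmenting method of Borodin and Cook (1982) with a direct product bound, as in Klauck et al. (2007).

**Outline.** Section 2 fixes the model, and Section 3 presents the algorithm and the theorems. Section 4 reduces the theorems to lemmas. Section 5 discusses the parameters and the limits of the results, and Section 6 concludes.

## 2 Preliminary

Inequalities between vectors are coordinatewise, and $x^+=\max\{x,0\}$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ suppress factors polylogarithmic in $S$, $A$, $H$, $H/\varepsilon$ and $1/\delta$.

**Markov Decision Process.** An MDP has $S$ states, $A$ actions per state, transition probabilities $p(s'|s,a)$, rewards $r(s,a,s')\in[0,1]$ and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$ and $m=SA$, and assume $m\ge2$. We index state-action pairs by $i=(s_i,a_i)$. For $v\in\mathbb R^S$, let $Q_i(v)$ and $\sigma_i(v)$ be the mean and the standard deviation of
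$$r(s_i,a_i,s')+\gamma v(s'),\qquad s'\sim p(\cdot|s_i,a_i),$$
and let $P_iv$ be the mean of $v(s')$. The map $Q_i$ is affine and monotone.

Policies are deterministic and stationary. The value $V^\pi$ is the fixed point of the operator $(\mathcal T^\pi v)(s)=Q_{(s,\pi(s))}(v)$. By monotonicity, $v\le\mathcal T^\pi v$ implies $v\le V^\pi$. We write $V^*$ for the optimal value, $\pi^*$ for an optimal policy and $P^*$ for its transition matrix. A policy is *$\varepsilon$-optimal* if $V^\pi\ge V^*-\varepsilon$.

**Generative Model.** The learner may query any pair $i$. It receives an independent next state $s'\sim p(\cdot|s_i,a_i)$ together with the reward. Each query is one sample and takes unit time.

**Memory.** A learner uses $B$ bits if its whole internal state always fits in $B$ bits. Past samples and past random bits are available only if they were stored. It prints $\pi(1),\dots,\pi(S)$ in this order on a write-only tape, which is not charged to its memory.

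## 3 Main Results

The question from the introduction takes the following form.

**Problem 1.** *How many bits of memory are needed to output an $\varepsilon$-optimal policy, with probability at least $1-\delta$, from $\widetilde O(SAH^3/\varepsilon^2)$ samples?*

Our algorithm works in phases. A phase starts from a vector $v_0$ with error at most $\Delta$ and halves this bound in $T$ steps. Step $t$ computes a target $y_t$ from the listed pairs and moves $v_t$ toward it. To measure what the lists miss, define the *excess* of a pair by
$$g_i(v,y)=Q_i(v)-y(s_i).$$
The steps are the leaves of an $R$-ary tree of depth $L$. A node at level $\ell$ must keep the average excess of every pair below a tolerance $\tau_{i,\ell}$. Before calling each child, it scans all pairs and lists a random few, favoring those whose excess has been large.

The following parameters are the same in all phases. Let $J$ be the smallest power of two with $J^2\ge4\ln m$, and put $K=J^4$ and $R=J^6$. Let $L$ be the smallest integer with $K^L\ge8H$. Set
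$$T=R^L,\qquad \alpha=\frac{8H}{T},\qquad \Lambda=\log_2T,$$
$$\iota=\Big\lceil\ln\frac{24LmT\lceil\log_2(H/\varepsilon)\rceil}{\delta}\Big\rceil,\qquad k=\big\lceil8K\,(3S\ln(m+1)+\iota)\big\rceil .$$
Then $K\ge16$, $\alpha\le1$, $T\le(8KH)^{3/2}$ and $k=\widetilde O(S)$. The numbers $J,K,R,L,\Lambda,\iota$ are all $\widetilde O(1)$.

In a phase with error bound $\Delta$, set
$$\eta=\frac{\Delta}{8H},\qquad b_\ell=J^\ell(\sqrt H+\Delta),\qquad \theta_\ell=\frac{J^{3\ell}\eta}{b_0},\qquad \xi_\ell=\frac{K^\ell\eta}{16\Lambda},$$
$$\tau_{i,\ell}=\theta_\ell\big(\sigma_i(v_0)+b_\ell\big),\qquad n_\ell=1+\Big\lceil2^{10}K^2\iota\Big(\frac1{\theta_\ell^2}+\frac{H^2}{b_\ell^2}\Big)\Big\rceil .$$
The tolerances are unknown to the algorithm, which estimates them afresh in each scan.

---

**Algorithm 1: Value Iteration with Nested Lists**

**Main.**
1. Set $v\leftarrow0$ and $\Delta\leftarrow H$, and choose any $\pi$.
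2. While $\Delta>\varepsilon$: set $v_0\leftarrow v$ and $t\leftarrow0$, call Run$(0)$, then set $v\leftarrow v_T$ and $\Delta\leftarrow\Delta/2$.
3. Output $\pi$.

**Run$(\ell)$.** If $\ell=L$, return the result of Step. Otherwise, for $j=0,\dots,R-1$:
1. Let $(\bar v,\bar y)$ be the average of the $j$ results obtained so far in this call. If $j=0$, use $(v_t,v_t)$.
2. Build the list $\mathcal C_\ell\leftarrow$ Scan$(\ell,j,\bar v,\bar y)$.
3. Obtain a new result from Run$(\ell+1)$, then discard $\mathcal C_\ell$.

Return the average of the $R$ results.

**Scan$(\ell,j,\bar v,\bar y)$.** For each pair $i$ in turn:
1. Draw $n_\ell$ samples. Compute the sample means $\widehat Q_i(\bar v)$ and $\widehat Q_i(v_t)$, and the sample standard deviation $\widehat\sigma_i$ of $r+\gamma v_0(s')$.
2. Set $\widehat\tau_i=\theta_\ell(\widehat\sigma_i+b_\ell)$ and $\displaystyle\widehat E_i=\frac jK\Big(\frac{\widehat Q_i(\bar v)-\bar y(s_i)}{\widehat\tau_i}-\frac34\Big)$.
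3. With probability $\min\{1,\frac km\exp(1+\widehat E_i^+)\}$, add an entry for $i$ to the list, with *initial score* $\widehat Q_i(v_t)-\widehat\tau_i/4$.

**Step.**
1. For each state $s$, let $z(s)$ be the maximum of $v_t(s)$ and the current scores of all entries at $s$ in $\mathcal C_0,\dots,\mathcal C_{L-1}$. Set $y_t(s)=\min\{z(s),\,v_0(s)+\Delta,\,H\}$.
2. Wherever $y_t(s)>v_t(s)$, set $\pi(s)$ to the action of a highest-scoring entry at $s$.
3. Set $v_{t+1}=v_t+\alpha(y_t-v_t)$. The result is $(v_t,y_t)$. Increase $t$ by one and update the scores as described below.

---

Scores follow the changing vector $v_t$ through dyadic blocks. A *block* is an interval of steps $[t_1,t_2)$ whose length is a power of two dividing $t_1$. When a block inside the lifetime of $\mathcal C_\ell$ ends, each entry $i$ of that list estimates $P_i(v_{t_2}-v_{t_1})$ in two stages. Put $\rho=\Delta\min\{1,\alpha(t_2-t_1)\}$. The entry first computes a pilot mean $\widetilde\mu$ from $\lceil4\iota\rho/\xi_\ell\rceil$ samples. Its *block estimate* is then the mean over $\lceil64\iota\rho(\widetilde\mu+\xi_\ell)/\xi_\ell^2\rceil$ new samples.

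Suppose the list was created at time $t_0$. Its lifetime is a power of two dividing $t_0$. Hence the binary expansion of $t-t_0$ splits $[t_0,t)$ into at most $\Lambda$ blocks, each the most recently completed block of its length. The *score* $q_i(t)$ of an entry is its initial score plus $\gamma$ times the sum of these block estimates.

**Theorem 1 (Main Result – Upper Bound).** *Let $\varepsilon\in(0,H)$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 ends with $V^*-\varepsilon\le v\le V^\pi$. It can be implemented with $\widetilde O(S)$ bits of memory, using*
$$\widetilde O\Big(SA\Big(\frac{H^3}{\varepsilon^2}+H^2\Big)\Big)$$
*samples and time. In particular, it uses $\widetilde O(SAH^3/\varepsilon^2)$ samples whenever $\varepsilon\le\sqrt H$.*

The next theorem shows that a substantially smaller memory must be paid for in samples.

**Theorem 2 (Main Result – Lower Bound).** *Let $A\ge2$, $H\ge\log_2S$ and $0<\varepsilon\le H/64$. Let $B$ be an integer with $2\le\log_2S\le B\le S/80$. Suppose a learner uses $B$ bits, never draws more than $N$ samples, and outputs an $\varepsilon$-optimal policy with probability at least $1/2$ on every MDP with these parameters. Then*
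$$N=\Omega\Big(\frac SB\cdot\frac{SAH^3}{\varepsilon^2}\Big).$$

Together the two theorems answer Problem 1.

**Corollary 1 (The Memory of the Minimax Rate).** *Let $A\ge2$, $H\ge\log_2S$, $\delta\le1/2$ and $\varepsilon\le\min\{\sqrt H,H/64\}$. Then $\widetilde\Theta(S)$ bits are necessary and sufficient in Problem 1.*

The table of action values need not be stored even when it is the desired output. Run Algorithm 1 at accuracy $\varepsilon/2$, so that $|Q_i(v)-Q_i(V^*)|\le\varepsilon/2$ for all $i$. By Hoeffding's inequality, each $Q_i(v)$ can then be estimated to within $\varepsilon/2$ from $\widetilde O(H^2/\varepsilon^2)$ samples and printed.

**Corollary 2 (Action Values).** *Within the bounds of Theorem 1, a learner can print all $SA$ optimal action values to accuracy $\varepsilon$, with probability at least $1-\delta$.*

## 4 Analysis

This section states the lemmas behind the two theorems. Appendix A contains their proofs.

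### 4.1 Proofs of the Upper Bound

Call a phase *valid* if it starts with $v_0\le\mathcal T^\pi v_0$ and $V^*-v_0\le\Delta$. The first phase is valid. Whatever the samples are, Step guarantees
$$0\le v_0\le v_t\le v_{t+1}\le y_t\le\min\{v_0+\Delta,H\},\qquad v_{t+1}-v_t\le\alpha\Delta.\tag{1}$$

The first lemma says that the tolerances are trivial to meet at level $L$ and small enough at level $0$.

**Lemma 1.** *We have $\tau_{i,\ell}\ge K^\ell\eta$, $\tau_{i,\ell+1}\le K\tau_{i,\ell}$ and $\tau_{i,L}\ge\Delta$. In a valid phase, the vector $\tau^*(s)=\tau_{(s,\pi^*(s)),0}$ satisfies $(I-\gamma P^*)^{-1}\tau^*\le\Delta/4$.*

Every estimate uses fresh samples and concerns a vector fixed before they are drawn. So ordinary concentration applies.

**Lemma 2.** *The following hold conditionally on the past.*

*(a) For each pair $i$ in a scan at level $\ell$, with probability at least $1-6e^{-\iota}$, the estimates $\widehat Q_i(\bar v)$, $\widehat Q_i(v_t)$, $\widehat\tau_i$ are within $\tau_{i,\ell}/(8K)$ of $Q_i(\bar v)$, $Q_i(v_t)$, $\tau_{i,\ell}$, respectively.*

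*(b) With probability at least $1-4e^{-\iota}$, a block estimate at level $\ell$ is within $\xi_\ell$ of $\mu=P_i(v_{t_2}-v_{t_1})$ and uses $O(1+\iota\rho/\xi_\ell+\iota\Delta\mu/\xi_\ell^2)$ samples.*

Next consider a call Scan$(\ell,j,\bar v,\bar y)$. Give each pair the weight
$$w_i=\exp(E_i),\qquad E_i=\frac jK\Big(\frac{g_i(\bar v,\bar y)}{\tau_{i,\ell}}-\frac34\Big),\tag{2}$$
and let $F(v,y)=\{i: g_i(v,y)>\tau_{i,\ell}/2\}$. The weights appear only in the analysis. The next lemma holds for all $(v,y)$ at once, which matters because later iterates depend on the list.

**Lemma 3.** *Suppose $\sum_iw_i\le m$ and all estimates of the scan are as accurate as in Lemma 2(a). Then, with probability at least $1-2e^{-\iota}$ over the coins of the scan, $|\mathcal C_\ell|\le30k$ and, for all $v,y\in\mathbb R^S$,*
$$F(v,y)\cap\mathcal C_\ell=\emptyset\quad\Longrightarrow\quad\sum_{i\in F(v,y)}w_i\le\frac m{8K}.$$

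Let $\mathcal E$ be the event that the conclusions of Lemma 2 always hold, and that those of Lemma 3 hold in every scan that meets its hypotheses. A phase has at most $2T$ scans and at most $2LmT$ block estimates. It therefore contributes at most
$$\big(2T(6m+2)+8LmT\big)e^{-\iota}\le24LmTe^{-\iota}$$
to the failure probability. There are $\lceil\log_2(H/\varepsilon)\rceil$ phases, so $\mathbb P(\mathcal E)\ge1-\delta$.

On $\mathcal E$, scores are underestimates. A coarse list can therefore never push $v_t$ above the value of the current policy.

**Lemma 4.** *On $\mathcal E$, throughout a valid phase, $v_t\le\mathcal T^\pi v_t$ for the current policy $\pi$. Moreover, $g_i(v_t,y_t)\le\tau_{i,\ell}/2$ whenever $i\in\mathcal C_\ell$ at step $t$.*

The key lemma extends this control from the listed pairs to all pairs, on average over time.

**Lemma 5.** *On $\mathcal E$, in a valid phase, every list has at most $30k$ entries. Every result $(\bar v,\bar y)$ of Run$(\ell)$ satisfies $g_i(\bar v,\bar y)\le\tau_{i,\ell}$ for all $m$ pairs $i$.*

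**Lemma 6.** *On $\mathcal E$, a valid phase ends with $v_T\le\mathcal T^\pi v_T$ and $V^*-v_T\le\Delta/2$. It stores $\widetilde O(S)$ numbers and uses $\widetilde O(m(H^3/\Delta^2+H^2))$ samples and arithmetic operations.*

By Lemma 6 and induction, all phases are valid on $\mathcal E$, and the last one ends with $V^*-\varepsilon\le v\le V^\pi$. Every phase has $\Delta>\varepsilon$, which gives the stated costs. We stop the algorithm if it ever exceeds these budgets, which cannot happen on $\mathcal E$. Appendix A.1 checks that $\widetilde O(1)$ bits per number suffice. This proves Theorem 1.

### 4.2 Proofs of the Lower Bound

We build an MDP whose optimal policy repeats the same $10B$ bits many times. These bits are expensive to learn and too many to remember.

**Construction of the Hard Case.** Put $G=10B$ and $D=\lfloor S/(2G)\rfloor$. Let $Y$ be the largest power of two not exceeding $S/(8G)$. The MDP has an absorbing sink and $G$ *gadgets*. Each gadget consists of two complete binary trees, with $Y$ leaves each, and $D$ *selector* states.

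- At a selector, action 1 leads to the root of the first tree. All other actions lead to the root of the second.
- At an internal node, action 1 leads to the left child. All other actions lead to the right child.
- At a leaf, every action earns reward 1. It moves to the sink with some *exit probability* and otherwise stays at the leaf.

All other rewards are zero. This uses $GD+2G(2Y-1)+1\le S$ states, and we make the remaining states absorbing. The selectors are numbered first, in $D$ consecutive *batches*. Each batch contains one selector from every gadget.

**Planted Arms.** Call a leaf-action pair an *arm*, so that each gadget has $U=2YA$ arms. Let $\kappa=64\varepsilon/H\le1$. In each gadget, independently, one uniformly random arm is *planted* and has exit probability $(1-\kappa)/H$. Every other arm has exit probability $1/H$. Self-loops with one slightly improved probability are the standard hard case for sample complexity (Azar et al., 2013; Feng et al., 2019).

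**Lemma 7.** *At every selector, an $\varepsilon$-optimal policy chooses the tree that contains the planted arm.*

**Lemma 8.** *Let $n=\lfloor H/(20\kappa^2)\rfloor$ and $N_0=GU(n+1)/10$. A procedure with unlimited memory that draws at most $N_0$ samples names the correct tree in all $G$ gadgets with probability at most $e^{-0.19G}$.*

This probability survives a union bound over all memory contents. Hence the learner has to spend $N_0$ samples again for each batch, which gives Theorem 2.

## 5 Further Discussion

### 5.1 Why the Levels Balance

One level improves the tolerance by a factor of at most $K$ and needs only $R\ge4K\ln m$ children. The dependence on $K$ is linear, whereas the leading cost of estimating a mean is quadratic in the accuracy. With our parameters, level $\ell$ performs $J^{6\ell+6}$ scans, and the leading part of $n_\ell$ is proportional to $J^{-6\ell}$. This part of the cost is thus the same at every level. The most accurate scan is performed only $R=\widetilde O(1)$ times per phase.

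### 5.2 Limits of the Results

For $\sqrt H<\varepsilon<H$, Theorem 1 gives $\widetilde O(SAH^2)$ samples, which exceeds the minimax rate. Chen et al. (2026) attain that rate with $\widetilde O(SA)$ memory. We do not determine the memory needed in this range. Theorem 2 uses the prescribed order of the output, and it says nothing about learning an action at a single state. We have not optimized constants or logarithms.

## 6 Conclusion and Future Work

For $\varepsilon\le\sqrt H$, one algorithm learns a discounted MDP with minimax sample complexity, time nearly linear in its samples, and $\widetilde O(S)$ memory. Our lower bound shows that this memory is optimal up to logarithms. Coarser accuracies are one direction for further work. Stochastic games are another, since averaging value vectors does not preserve their Bellman inequalities.

## A Proofs of the Main Results

### A.1 Proofs of the Upper Bound

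We use three standard facts. For the first two, take $n$ independent copies of a variable in $[0,M]$ with mean $\mu$ and standard deviation $\sigma$.

- **Bernstein's inequality.** With probability at least $1-2e^{-\iota}$, the sample mean is within $\sigma\sqrt{2\iota/n}+2M\iota/(3n)$ of $\mu$.
- **Maurer and Pontil (2009, Theorem 10).** For $n\ge2$, with probability at least $1-2e^{-\iota}$, the square root of the unbiased sample variance is within $M\sqrt{2\iota/(n-1)}$ of $\sigma$.
- **Dudley (1978) and Sauer's lemma.** As $f$ ranges over a $d$-dimensional space of real functions on $m$ points, there are at most $(m+1)^d$ distinct sets $\{f>0\}$.

**Proof of Lemma 1.** The first three claims follow from $\theta_\ell b_\ell=K^\ell\eta$, $\theta_{\ell+1}\le K\theta_\ell$ and $K^L\ge8H$.

For the last claim we recall the total variance argument. Let $\sigma^*(s)=\sigma_{(s,\pi^*(s))}(V^*)$. Under $\pi^*$, the discounted return minus $V^*(s_0)$ equals
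$$\sum_{t\ge0}\gamma^t\big(r_t+\gamma V^*(s_{t+1})-V^*(s_t)\big),$$
a sum of martingale differences. The return lies in $[0,H]$, so its variance satisfies $(I-\gamma^2P^*)^{-1}(\sigma^*)^2\le H^2/4$. The matrix $(I-\gamma P^*)^{-1}$ is nonnegative with row sums $H$, and
$$(I-\gamma P^*)^{-1}=\big(I+\gamma(1-\gamma)(I-\gamma P^*)^{-1}P^*\big)(I-\gamma^2P^*)^{-1}.$$
Hence $(I-\gamma P^*)^{-1}(\sigma^*)^2\le H^2/2$. By Cauchy–Schwarz, $(I-\gamma P^*)^{-1}\sigma^*\le H^{3/2}$.

In a valid phase $0\le V^*-v_0\le\Delta$, so $\sigma_i(v_0)\le\sigma_i(V^*)+\Delta$. Therefore
$$(I-\gamma P^*)^{-1}\tau^*\le\theta_0\big(H^{3/2}+H\Delta+Hb_0\big)=2H\theta_0b_0=\Delta/4.\qquad\square$$

**Proof of Lemma 2.** (a) Let $u$ be $\bar v$ or $v_t$. By (1), the variable $r+\gamma u(s')$ lies in $[0,H]$. Its standard deviation is at most $\sigma_i(v_0)+\Delta\le\tau_{i,\ell}/\theta_\ell$. We have $n_\ell\ge2^{10}K^2\iota/\theta_\ell^2$. The inequality of arithmetic and geometric means also gives $n_\ell\ge2^{11}K^2\iota H/(\theta_\ell b_\ell)$. So Bernstein's inequality bounds the error of $\widehat Q_i(u)$ by
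$$\frac{\tau_{i,\ell}}{\sqrt{512}\,K}+\frac{\theta_\ell b_\ell}{3072K^2}\le\frac{\tau_{i,\ell}}{16K}.$$
Since $n_\ell-1\ge2^{10}K^2\iota H^2/b_\ell^2$, the Maurer–Pontil bound gives $|\widehat\sigma_i-\sigma_i(v_0)|\le b_\ell/(16K)$. Thus $|\widehat\tau_i-\tau_{i,\ell}|\le\tau_{i,\ell}/(16K)$. A union bound over the three estimates proves (a).

(b) Write $\xi=\xi_\ell$. By (1), the sampled increment lies in $[0,\rho]$, so its variance is at most $\rho\mu$. Bernstein's inequality gives
$$|\widetilde\mu-\mu|\le\sqrt{\mu\xi/2}+\xi/6\le(\mu+\xi)/2.$$
On this event, $\widetilde\mu+\xi$ lies between $(\mu+\xi)/2$ and $3(\mu+\xi)/2$. The upper bound and $\rho\le\Delta$ give the claimed number of samples. By the lower bound, the second stage draws at least $32\iota\rho(\mu+\xi)/\xi^2$ samples. Bernstein's inequality then bounds its error by $\xi/4+\xi/48\le\xi/2$. $\square$

**Proof of Lemma 3.** Condition on all samples of the scan, and fix a pair $i$. Put $c=3j/(4K)\ge0$, $z=E_i+c$ and $\widehat z=\widehat E_i+c$. Since $w_i\le m$ and $j/K\le J^2$, we have
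$$z\le\ln m+\tfrac34J^2\le J^2\le K.$$
Write $\widehat z=\lambda(z+\nu)$, where $\lambda=\tau_{i,\ell}/\widehat\tau_i$ and $\nu=\frac jK(\widehat Q_i(\bar v)-Q_i(\bar v))/\tau_{i,\ell}$. The assumed accuracy gives $|\lambda-1|\le1/(4K)$ and $|\nu|\le1/8$. Hence
$$|\widehat z^+-z^+|\le\lambda|\nu|+|\lambda-1|z^+\le\tfrac12 .$$
Because $(x-c)^+=(x^+-c)^+$, it follows that $|\widehat E_i^+-E_i^+|\le1/2$. The probability $p_i$ of listing $i$ therefore satisfies
$$\min\Big\{1,\frac{kw_i}m\Big\}\le p_i\le\frac{e^2k}m(1+w_i).\tag{3}$$

By (3), the expected length of the list is at most $2e^2k<15k$. A Chernoff bound shows that the length exceeds $30k$ with probability at most $e^{-5k}\le e^{-\iota}$.

The functions $i\mapsto g_i(v,y)-\tau_{i,\ell}/2$ lie in a linear space of dimension at most $2S+1\le3S$. So there are at most $(m+1)^{3S}$ sets $F(v,y)$. By (3), a fixed set of weight more than $m/(8K)$ is disjoint from the list with probability at most
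$$e^{-k/(8K)}\le(m+1)^{-3S}e^{-\iota}.$$
A union bound over these sets finishes the proof. $\square$

**Proof of Lemma 4.** Consider an entry $i$ of a list $\mathcal C_\ell$ created at time $t_0$, and write $\tau=\tau_{i,\ell}$. We have $Q_i(v_t)=Q_i(v_{t_0})+\gamma P_i(v_t-v_{t_0})$. On $\mathcal E$, the errors of $\widehat Q_i(v_{t_0})$ and $\widehat\tau_i$ are at most $\tau/128$. The block estimates in the score have total error at most $\Lambda\xi_\ell\le\tau/16$, by Lemma 1. The score subtracts $\widehat\tau_i/4$, so $q_i(t)-Q_i(v_t)\in[-\tau/3,-\tau/6]$. In particular,
$$Q_i(v_t)-\tau/2\le q_i(t)\le Q_i(v_t).\tag{4}$$

We prove $v_t\le\mathcal T^\pi v_t$ by induction on $t$. It holds at $t=0$ because the phase is valid. If $y_t(s)=v_t(s)$, then neither the value nor the action at $s$ changes, and the inequality at $s$ persists because $v_{t+1}\ge v_t$. Otherwise the new action comes from an entry $i$ with
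$$v_{t+1}(s)\le y_t(s)\le q_i(t)\le Q_i(v_t)\le Q_i(v_{t+1}).$$
This completes the induction, and it follows that $v_t\le V^\pi\le V^*$.

Every entry therefore satisfies
$$q_i(t)\le Q_i(V^*)\le V^*(s_i)\le\min\{v_0(s_i)+\Delta,H\}.$$
The definition of $y_t$ now gives $y_t(s_i)\ge q_i(t)$. With (4), this yields $g_i(v_t,y_t)\le\tau/2$. $\square$

**Proof of Lemma 5.** All calls at one level contain the same number of steps. So each call returns the average of $(v_t,y_t)$ over its steps. We use downward induction on $\ell$. At level $L$, the inequalities $v_t\le V^*$ and $y_t\ge v_0$ give
$$g_i(v_t,y_t)\le V^*(s_i)-v_0(s_i)\le\Delta\le\tau_{i,L}.$$

Now fix a call at level $\ell<L$, and let $(v^1,y^1),\dots,(v^R,y^R)$ be the results of its children. Define
$$x_i^j=\frac{g_i(v^j,y^j)}{K\tau_{i,\ell}},\qquad w_i^j=\exp\Big(x_i^1+\dots+x_i^j-\frac{3j}{4K}\Big).$$
The induction hypothesis and Lemma 1 give $x_i^j\le1$. Since $g_i$ is affine, $w_i^j$ is exactly the weight (2) in the scan made after $j$ children.

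We claim that $\sum_iw_i^j\le m$ for $0\le j\le R$. This is an equality for $j=0$. Suppose it holds for some $j<R$. Then Lemma 3 applies to the next scan, and in particular its list has at most $30k$ entries. Let $F=F(v^{j+1},y^{j+1})$. Averaging Lemma 4 over the steps of the next child shows that $F$ contains no pair of this list. Hence $\sum_{i\in F}w_i^j\le m/(8K)$. Outside $F$ we have $x_i^{j+1}\le1/(2K)$, and inside $F$ we have $x_i^{j+1}\le1$. Thus
$$\sum_iw_i^je^{x_i^{j+1}}\le e^{1/(2K)}m+(e-1)\frac m{8K}\le m\Big(e^{1/(2K)}+\frac1{4K}\Big)\le m\,e^{3/(4K)}.$$
Dividing by $e^{3/(4K)}$ proves the claim for $j+1$.

In particular, $w_i^R\le m$ for every $i$. For the result $(\bar v,\bar y)$ of the call, this says
$$\frac{g_i(\bar v,\bar y)}{\tau_{i,\ell}}\le\frac34+\frac{K\ln m}R\le1.\qquad\square$$

**Proof of Lemma 6.** *Accuracy.* Lemma 4 gives $v_T\le\mathcal T^\pi v_T$. Let $(\bar v,\bar y)$ be the result of Run$(0)$. The updates telescope:
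$$\bar y-\bar v=\frac{v_T-v_0}{\alpha T}\le\eta.$$
By Lemma 5, $\mathcal T^{\pi^*}\bar v-\bar v\le\tau^*+\eta$. Since $v_T\ge\bar v$, Lemma 1 gives
$$V^*-v_T\le V^*-\bar v=(I-\gamma P^*)^{-1}(\mathcal T^{\pi^*}\bar v-\bar v)\le\frac\Delta4+\frac\Delta8.\tag{5}$$

*Samples in scans.* Level $\ell$ performs $R^{\ell+1}$ scans. We have $\theta_0^{-2}\le128(H^3/\Delta^2+H^2)$ and $H^2/b_\ell^2\le J^{-2\ell}H$. The total is therefore
$$m\sum_{\ell<L}R^{\ell+1}n_\ell=\widetilde O\Big(m\sum_{\ell<L}\big(R^\ell+\theta_0^{-2}+K^\ell H\big)\Big)=\widetilde O\Big(m\Big(\frac{H^3}{\Delta^2}+H^2\Big)\Big).$$
The last step uses $K^\ell<8H$ and $R^\ell=K^{3\ell/2}$ for $\ell<L$.

*Samples in block estimates.* A list at level $\ell$ lives for $W=T/R^{\ell+1}$ steps. Fix one entry and one block length. The blocks of this length are disjoint. So there are at most $W$ of them, their ranges $\rho$ sum to at most $\alpha W\Delta$, and their means $\mu$ sum to at most $\Delta$ by (1). By Lemma 2(b), together they cost
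$$O\big(W+\iota\alpha W\Delta/\xi_\ell+\iota\Delta^2/\xi_\ell^2\big)$$
samples, where $\Delta/\xi_\ell=128\Lambda H/K^\ell$. There are at most $\Lambda$ block lengths, $30k$ entries per list and $R^{\ell+1}$ lists. Since $\alpha T=8H$ and $R\le K^2$, level $\ell$ costs
$$\widetilde O\Big(S\Big(T+\alpha TH+\frac{R^\ell H^2}{K^{2\ell}}\Big)\Big)=\widetilde O(SH^2).$$

*Memory and time.* The algorithm stores $\pi$, $v_0$, $v_t$, $y_t$ and two running vector sums per level. For each block length it keeps one copy of $v$, taken at the start of the current block. It also stores $L$ lists of at most $30k$ entries. Each entry holds its initial score and its latest estimate for each block length. Sample means and variances are computed from running sums, one pair at a time. This is $\widetilde O(S)$ numbers in all. Each sample takes $\widetilde O(1)$ operations. Each step and each call takes $\widetilde O(S)$ further operations, and there are $O(T)$ of these. $\square$

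**Finite Precision.** Let $\zeta$ be a power of two of order $(mH/\min\{\varepsilon,1\})^{-C}$, for a large absolute constant $C$. Store values, targets and scores as multiples of $\zeta$. Store their averages exactly, as a sum and a count. In Step, round down both the cap $\min\{v_0+\Delta,H\}$ and the increment $\alpha(y_t-v_t)$.

These roundings preserve (1). They also preserve the proof of Lemma 4, because a stored score below the cap is at most the rounded cap. The bound on $\bar y-\bar v$ becomes $\eta+\zeta/\alpha\le2\eta$, so the right side of (5) becomes $\Delta/2$.

The other computations have room for error. The proof of Lemma 2 uses only half of each permitted error, and the margins in (4) are at least $\eta/6$. Inequality (3) tolerates a further error of $1/2$ in the exponent. All these margins are inverse polynomial in $mH/\min\{\varepsilon,1\}$. So $\widetilde O(1)$ bits per number suffice, and the proof of Theorem 1 is complete.

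### A.2 Proofs of the Lower Bound

**Proof of Lemma 7.** Repeating an arm with exit probability $p$ has value $1/(1-\gamma+\gamma p)$. Since $H\ge2$, we have $\gamma\ge1/2$. So a planted arm beats every unplanted arm by
$$\frac H{1+\gamma-\gamma\kappa}-\frac H{1+\gamma}\ge\frac{H\gamma\kappa}4\ge\frac{H\kappa}8 .$$
Every leaf of a gadget is at distance $1+\log_2Y\le H$ from its selectors, and $\gamma^H\ge1/4$. Choosing the wrong tree therefore loses at least $H\kappa/32=2\varepsilon$. $\square$

**Proof of Lemma 8.** Only samples from arms are random. Draw an infinite sequence of outcomes for each arm in advance. Let $\mathbb P$ be the joint law of the planted positions, these sequences and the coins of the procedure. Let $\mathbb P'$ be the same law, except that the first $n$ outcomes of each planted arm have exit probability $1/H$.

The $\chi^2$-divergence of one planted outcome from an unplanted one is
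$$\frac{(\kappa/H)^2}{(1/H)(1-1/H)}\le\frac{2\kappa^2}H .$$
By independence, $\mathbb E'[(d\mathbb P/d\mathbb P')^2]\le(1+2\kappa^2/H)^{Gn}\le e^{G/10}$.

We now bound the success probability under $\mathbb P'$. Give every arm both an unplanted and a planted sequence, independent of the planted positions. An arm reads its unplanted sequence, except that a planted arm switches after $n$ samples. Fix all sequences and coins, so that only the planted positions remain random.

Say that an arm is *opened* when it is sampled for the $(n+1)$-st time. At most $Z=\lfloor GU/10\rfloor$ arms are opened. The whole run is determined by which of the successive openings find a planted arm. Fix such a set of $h$ openings. It determines the answers, and it determines the planted arm in $h$ gadgets. Success then leaves at most $U/2$ positions in each of the other gadgets. Hence
$$\mathbb P'(\text{success})\le U^{-G}\sum_{h\le G}\binom Zh\Big(\frac U2\Big)^{G-h}\le2^{-G}\Big(1+\frac2U\Big)^Z\le2^{-G}e^{G/5}.$$
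By Cauchy–Schwarz, $\mathbb P(\text{success})\le(2^{-G}e^{G/5}e^{G/10})^{1/2}\le e^{-0.19G}$. $\square$

**Proof of Theorem 2.** Suppose $N\le DN_0$. Cut a run at the moments when it finishes printing a batch. On a successful run, one of the $D$ resulting segments draws at most $N_0$ samples. By Lemma 7, that segment names the correct tree in every gadget.

Fix a batch and a content of the memory. Start the learner from this content, and stop it when it has printed $G$ actions or is about to exceed $N_0$ samples. This defines a procedure as in Lemma 8. Given the planted positions, the learner's future depends on its past only through its memory. So its success probability is at most the sum of the success probabilities of these $D2^B$ procedures. Averaging over the planted positions, and using $D\le S\le2^B$ and $B\ge2$, bounds it by
$$D\,2^Be^{-0.19G}\le4^Be^{-1.9B}<\tfrac12 .$$
This contradicts the assumption on the learner, so $N>DN_0$.

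Finally, $D\ge S/(4G)$, $GU\ge SA/8$ and $n+1\ge H/(20\kappa^2)$. Therefore
$$N>\frac S{4G}\cdot\frac{SA}{80}\cdot\frac H{20\kappa^2}=\Omega\Big(\frac SB\cdot\frac{SAH^3}{\varepsilon^2}\Big).\qquad\square$$
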